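\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Truncation Bounds for the Inverse Gamma Distribution and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{11K06, 60E10 (primary), 42A10, 60E15 (secondary)}
\keywords{Benford's Law, inverse gamma distribution, truncation error, P\'olya frequency function}

\begin{document}

\begin{abstract}
The deviation of a random variable from Benford's Law can be expanded in a Fourier series. For the inverse gamma distribution, we determine the error made in truncating this series up to absolute constant factors, for all parameters, bases and truncation points. For fixed parameters and base we find its exact asymptotics, which corrects and sharpens a bound of Durst et al. We also prove that the error in the probability of an interval of significands never exceeds the modulus of the first omitted coefficient, and that the constant in this bound is optimal. It follows that one coefficient determines the total variation distance from Benford's Law within a factor of two. The uniform bounds hold whenever the logarithm of the variable has a P\'olya frequency density, and so cover the Weibull, generalized gamma, lognormal and Pareto distributions.
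\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}

Fix a base $B>1$, which need not be an integer. The \emph{significand} $S_B(x)$ of $x>0$ is the number in $[1,B)$ obtained by dividing $x$ by a suitable integer power of $B$.

\begin{defn}[Benford's Law]
A positive random variable $X$ is Benford in base $B$ if $\prob{S_B(X)\le x}=\log_B x$ whenever $1\le x<B$.
\end{defn}

Tests based on this law are used to screen data for fraud and error; see \cite{Mi}. To interpret such a test, one must know how far honest data are from Benford. This has been studied for the exponential \cite{EL,MN}, Weibull \cite{CLM}, inverse gamma \cite{D+} and generalized gamma \cite{BDM} distributions. The inverse gamma case was prompted by the B factors of protein structures. In each case the deviation is written as a Fourier series, and one needs to bound the terms of index $M$ and beyond.

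For the inverse gamma distribution with shape $\alpha$, Durst, Huynh, Lott, Miller, Palsson, Touw and Vriend \cite[Theorem 3.1]{D+} state a bound of order $B^{-\alpha M}$, together with a cutoff that requires $M>\alpha+1$. For $\alpha=1$ they follow Cuff, Lewis and Miller \cite{CLM} and obtain the order $Me^{-\pi^2M/\log B}$. Later work of Bi, Durmi\'c and Miller \cite{BDM} applies to every shape, and reaches accuracy $\epsilon$ with a number of terms of order $(\alpha+1)^2(\log B)^2/\epsilon$. The distance from Benford's Law has also been bounded above by the variation of derivatives of the density of $\log X$ \cite{DL}, and by the sum of the moduli of all the nonconstant Fourier coefficients \cite{JKKKM}.

We find the true size of the truncation error. In particular, the bound of order $B^{-\alpha M}$ turns out to be exponentially too large when $\alpha(\log B)^2<\pi^2$, and false when $\alpha(\log B)^2>\pi^2$ (Remark \ref{rem:source}).

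\subsection{Results}

Let $F_B$ be the distribution function of $\log_BX \bmod 1$, so that $X$ is Benford exactly when $F_B(z)=z$ on $[0,1]$. Put
\begin{equation}
\tau := \frac{2\pi}{\log B},\qquad \phi(t) := \E\big[X^{-i\tau t}\big],\qquad a(t):=|\phi(t)|,\qquad a_k:=a(k).
\end{equation}
When the density $F_B'$ exists, we extend it with period $1$; its Fourier coefficients are the numbers $\phi(k)$. For an integer $M\ge1$, the truncation errors for the density and for probabilities of intervals are
\begin{equation}
E_M(z) := F_B'(z)-\sum_{|k|<M}\phi(k)e^{2\pi ikz},\qquad
R_M := \max_{0\le z_1\le z_2\le 1}\left|\int_{z_1}^{z_2}E_M(z)\,dz\right|.
\end{equation}
We write $\|\cdot\|_\infty$ for the essential supremum norm.

Let $X_{\alpha,\beta}$ have the inverse gamma density $\beta^\alpha x^{-\alpha-1}e^{-\beta/x}/\Gamma(\alpha)$, where $\alpha,\beta>0$. For this variable the errors are governed by two numbers,
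\begin{equation}\label{eq:IG}
a_M = \frac{|\Gamma(\alpha+i\tau M)|}{\Gamma(\alpha)}
\qquad\text{and}\qquad
N = \sum_{j=0}^\infty\frac{(\tau M)^2}{(\alpha+j)^2+(\tau M)^2}.
\end{equation}
Our main result, Theorem \ref{thm:main}, shows that for all $\alpha$, $\beta$, $B$ and $M$,
\begin{equation}\label{eq:intro}
\frac14 \ \le\ \frac{\|E_M\|_\infty}{a_M\big(1+M/(N+\sqrt N)\big)} \ \le\ 20
\qquad\text{and}\qquad R_M\ \le\ a_M .
\end{equation}
The constant $1$ in the last inequality is optimal for every $B$ and $M$. The theorem also gives the order of $R_M$, and a formula for $\|E_M\|_\infty$ with relative error $O(1/N)$ as $N\to\infty$, uniformly in all parameters.

We deduce an explicit cutoff that guarantees $\|E_M\|_\infty\le\epsilon$. It is asymptotically optimal both as $\epsilon\to0$ and as $\alpha\to\infty$, with the other parameters fixed. In the second limit the number of terms needed has order $\sqrt{\alpha\log\alpha}$. We also show that the total variation distance from Benford's Law lies between $a_1/2$ and $a_1$, and that it increases strictly with $\alpha$ and with $B$.

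We prove Theorem \ref{thm:main} for the following larger class, with $N$ defined by \eqref{eq:N}.

\begin{defn}
A positive random variable $X$ is log-P\'olya if $\log X$ has the distribution of
\begin{equation}\label{eq:class}
m_0+\sigma Z+\sum_{j=0}^\infty d_j(\xi_j-1),\qquad 0<\sigma^2+\sum_j d_j^2<\infty.
\end{equation}
Here $m_0,\sigma,d_j$ are real, $Z$ is standard normal, the $\xi_j$ are exponential with mean $1$, and all these variables are independent.
\end{defn}

The name refers to Schoenberg's theorem \cite{Sch} that the densities of the variables \eqref{eq:class} are exactly the P\'olya frequency densities. The class contains the lognormal and Pareto distributions and, by Lemma \ref{lem:product}, the inverse gamma distribution. It is closed under scaling, nonzero real powers and independent products. Hence it contains the gamma, Weibull and generalized gamma distributions.

Several ideas in the proofs are classical. Counting sign changes under periodic convolution goes back to P\'olya and Schoenberg \cite{PS} and to Mairhuber, Schoenberg and Williamson \cite{MSW}; Pinkus \cite{Pi} applies it to extremal problems in approximation. The norm in Lemma \ref{lem:contract} is the one in the Bernstein--Szeg\H{o} inequality, and the proof of that lemma uses the orthogonality argument behind the Sturm--Hurwitz theorem. Asymptotics for Fourier tails of kernels whose coefficients have constant phase have been studied extensively; see \cite{SS} and its references. Here the phase varies, and we control it by the rate of decay of the modulus.

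Section \ref{sec:series} contains the estimates for the coefficients, and Section \ref{sec:trunc} proves the main theorem. Section \ref{sec:analysis} treats the number of terms and the distance from Benford's Law. An elementary inequality for the sawtooth series is proved in Appendix \ref{app:saw}.

\section{Series representation for $F_B'(z)$}\label{sec:series}

We begin with a product formula for the coefficients. The Fourier series with coefficients \eqref{eq:phiIG} is the one found in \cite[Theorem 2.4]{D+}.

\begin{lem}\label{lem:product}
If $X$ is log-P\'olya, then $F_B$ is absolutely continuous and
\begin{equation}\label{eq:product}
\phi(t) = e^{-i\mu t-\gamma t^2/2}\prod_{j=0}^\infty\frac{e^{i\delta_jt}}{1+i\delta_jt},
\qquad \mu=\tau m_0,\quad \gamma=\tau^2\sigma^2,\quad \delta_j=\tau d_j .
\end{equation}
The variable $X_{\alpha,\beta}$ is log-P\'olya with $\sigma=0$ and $d_j=1/(\alpha+j)$, and for it
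\begin{equation}\label{eq:phiIG}
\phi(t) = \beta^{-i\tau t}\,\Gamma(\alpha+i\tau t)/\Gamma(\alpha).
\end{equation}
\end{lem}

\begin{proof}
One of the independent summands in \eqref{eq:class} has a density, so the sum has one. Multiplying the Fourier transforms of the summands gives \eqref{eq:product}. Since $\beta/X_{\alpha,\beta}$ is a standard gamma variable of shape $\alpha$, Euler's integral gives \eqref{eq:phiIG}. By the Weierstrass product,
\[
\frac{\Gamma(\alpha+iy)}{\Gamma(\alpha)} = e^{iy\Gamma'(\alpha)/\Gamma(\alpha)}\prod_{j=0}^\infty\frac{e^{iy/(\alpha+j)}}{1+iy/(\alpha+j)},
\]
so \eqref{eq:phiIG} has the form \eqref{eq:product}.
\end{proof}

From now on $X$ is log-P\'olya. For $t>0$, define the local decay exponent
\begin{equation}\label{eq:N}
N(t) := -\frac{t\,a'(t)}{a(t)} = \gamma t^2+\sum_j\frac{\delta_j^2t^2}{1+\delta_j^2t^2}\ >\ 0.
\end{equation}
For $X_{\alpha,\beta}$, the value $N(M)$ is the number $N$ in \eqref{eq:IG}. We also write $\phi(t)=a(t)e^{i\omega(t)}$, where
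\[
\omega(t)=-\mu t+\sum_j\big(\delta_jt-\arctan(\delta_jt)\big).
\]
The single number $N(M)$ controls both the modulus and the phase beyond $M$.

\begin{lem}\label{lem:coeff}
Let $N=N(M)$, and let $t=M(1+x)$ with $x\ge0$. Then
\begin{equation}\label{eq:coeff}
e^{-N(x+x^2/2)}\ \le\ \frac{a(t)}{a_M}\ \le\ (1+x)^{-N}
\qquad\text{and}\qquad |\omega''(t)|\ \le\ \frac{N}{M^2}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:N}, $N(t)$ is nondecreasing and $N(t)/t^2$ is nonincreasing. Hence $N/t\le-a'(t)/a(t)\le Nt/M^2$ for $t\ge M$, and integration gives the bounds on $a$. Moreover,
\[
|\omega''(t)|\le\sum_j\frac{2|\delta_j|^3t}{(1+\delta_j^2t^2)^2}\le\sum_j\frac{\delta_j^2}{1+\delta_j^2t^2}\le\frac{N(t)}{t^2}\le\frac N{M^2}. \qedhere
\]
\end{proof}

For a trigonometric polynomial $T(\theta)=\sum c_ke^{ik\theta}$, write $\phi[T](\theta):=\sum\phi(k)c_ke^{ik\theta}$. The functions
\begin{equation}\label{eq:approx}
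\phi_m(t) := e^{-i\mu t}\Big(1+\frac{\gamma t^2}{2m}\Big)^{-m}\prod_{j\le m}\frac{e^{i\delta_jt}}{1+i\delta_jt}
\end{equation}
converge pointwise to $\phi$, so $\phi_m[T]\to\phi[T]$ uniformly. Since $1+c^2t^2=(1+ict)(1-ict)$, the map $T\mapsto\phi_m[T]$ is a translation followed by finitely many \emph{elementary steps}. An elementary step replaces $T$ by the trigonometric polynomial $U$ that solves $U+\delta U'=T$, for some real $\delta\neq0$.

\section{Bounding the truncation error}\label{sec:trunc}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $X$ be log-P\'olya, for example $X=X_{\alpha,\beta}$ with any $\alpha,\beta>0$. Let $B>1$, let $M\ge1$ be an integer, and put $N=N(M)$ and $W=M/(N+\sqrt N)$.
\begin{enumerate}
\item\label{p:order} The error in the density satisfies
\begin{equation}
\tfrac14\,a_M(1+W)\ \le\ \|E_M\|_\infty\ \le\ 20\,a_M(1+W).
\end{equation}
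The lower bound also holds for $\|F_B'-P\|_\infty$, for every trigonometric polynomial $P$ of period $1$ and degree less than $M$.
\item\label{p:asym} If $N>1$, then
\begin{equation}
\Big(1-\frac7N\Big)\frac{2a_M}{1-e^{-N/M}}\ \le\ \|E_M\|_\infty\ \le\ \Big(1+\frac1{N-1}\Big)\frac{2a_M}{1-e^{-N/M}}.
\end{equation}
\item\label{p:first} The error for intervals satisfies
\begin{equation}
R_M\ \le\ a_M.
\end{equation}
For $X_{\alpha,\beta}$ with $B$ and $M$ fixed, $R_M/a_M\to1$ as $\alpha\to\infty$.
\item\label{p:int} The order of $R_M$ is given by
\begin{equation}
\frac{a_M}{21}\Big(\frac1M+\frac1{N+1}\Big)\ \le\ R_M\ \le\ 2a_M\Big(\frac1M+\frac1{N+1}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first gives the lower bounds in parts (\ref{p:order}) and (\ref{p:int}).

\begin{lem}\label{lem:fejer}
Let $K>0$, and let $h$ be integrable with period $1$. Suppose that $\hat h(k)=b_ke^{i\omega(k)}$ for $k\ge M$, where $\omega$ is a real $C^2$ function with $|\omega''|\le K/M^2$ on $[M,\infty)$, and
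\[
b_k\ge b_Me^{-K(x+x^2/2)}>0\qquad\text{for } x=(k-M)/M.
\]
Then $\|h\|_\infty\ge b_M\max(1,W_K/e)$, where $W_K=M/(K+\sqrt K)$.
\end{lem}

\begin{proof}
Clearly $\|h\|_\infty\ge b_M$, so we may assume that $n:=\lfloor W_K\rfloor\ge1$. The weights $\lambda_j=(n+1-|j|)/(n+1)^2$, $|j|\le n$, form a probability distribution with mean $0$ and variance $n(n+2)/6\le n^2/2$. The Fej\'er kernel is nonnegative with mean $1$, so for every real $\theta$,
\[
\|h\|_\infty\ \ge\ (n+1)\Big|\sum_{|j|\le n}\lambda_j\,\hat h(M+n+j)\,e^{ij\theta}\Big|.
\]
Take $\theta=-\omega'(M+n)$ and put $r=1/(1+\sqrt K)$. Then $\sqrt K\,n/M\le r$ and $Kn/M\le1-r$. By Taylor's theorem, the argument of each term is within $r^2/2$ of $\omega(M+n)$. By Jensen's inequality,
\[
\sum_{|j|\le n}\lambda_jb_{M+n+j}\ \ge\ b_M\exp\Big(-\frac{Kn}M-\frac{3Kn^2}{4M^2}\Big)\ \ge\ b_Me^{-1+r-3r^2/4}\ \ge\ b_Me^{-1+r/4}.
\]
Since $\cos(r^2/2)\ge1-r/8\ge e^{-r/4}$ and $n+1\ge W_K$, the lemma follows.
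\end{proof}

The second lemma is the key to part (\ref{p:first}). Let $\mathcal T_M$ be the space of real trigonometric polynomials of period $2\pi$ whose coefficients vanish for $|k|<M$. Give it the norm
\[
\|U\|_{(M)} := \max_\theta|U'(\theta)+iMU(\theta)|.
\]

\begin{lem}\label{lem:contract}
For every $T\in\mathcal T_M$ we have $\|\phi[T]\|_{(M)}\le a_M\|T\|_{(M)}$.
\end{lem}

\begin{proof}
We first prove the following claim: if $U\in\mathcal T_M$, $\|U\|_{(M)}\le M$ and $U(0)=1$, then $U(\theta)=\cos M\theta$.

We have $|U'|\le M\sqrt{1-U^2}$. So for $0<r<1$, the derivative of $\arccos(rU)$ is at most $M$ in absolute value. Letting $r\to1$ shows that $\arccos U$ is $M$-Lipschitz. Put
\[
g(\theta) := \arccos(\cos M\theta)-\arccos U(\theta),
\]
which has the same sign as $U(\theta)-\cos M\theta$. On $I_l=[l\pi/M,(l+1)\pi/M]$, the first term of $g$ runs between $0$ and $\pi$ with slope $(-1)^lM$. Thus $(-1)^lg$ is nondecreasing on $I_l$, nonpositive at the left endpoint and nonnegative at the right endpoint.

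Choose a zero $\theta_l\in I_l$ of $g$ for each $0\le l\le2M-1$. As $U(0)=1$, we may take $\theta_0=0$ and $\theta_{2M-1}=2\pi$. Then $(-1)^lg\ge0$ on $[\theta_l,\theta_{l+1}]$ for $0\le l\le 2M-2$. The function
\[
P(\theta) := \prod_{l=1}^{2M-2}\sin\frac{\theta_l-\theta}2
\]
is a nonzero trigonometric polynomial of degree $M-1$, and it has sign $(-1)^l$ on $(\theta_l,\theta_{l+1})$. Hence $(U(\theta)-\cos M\theta)P(\theta)\ge0$ on $[0,2\pi]$. By orthogonality this product has integral zero, so it vanishes identically. This proves the claim.

Next we show that for all $U\in\mathcal T_M$ and all real $\delta$,
\begin{equation}\label{eq:reverse}
\|U+\delta U'\|_{(M)}\ \ge\ |1+i\delta M|\,\|U\|_{(M)}.
\end{equation}
We may assume that $\|U\|_{(M)}=M$. Put $V=U'+iMU$, and let $|V|$ attain its maximum at $\theta^*$. Differentiating $|V|^2$ gives $U'(U''+M^2U)=0$ at $\theta^*$. If $U'(\theta^*)=0$, then $U(\theta^*)=\pm1$, and the claim gives $U(\theta)=\pm\cos M(\theta-\theta^*)$. So in every case $U''(\theta^*)=-M^2U(\theta^*)$, which says that $V'(\theta^*)=iMV(\theta^*)$. Therefore $|V+\delta V'|=|1+i\delta M|\,M$ at $\theta^*$, and \eqref{eq:reverse} follows.

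Translations preserve the norm, and elementary steps preserve $\mathcal T_M$. Applying \eqref{eq:reverse} to each step of \eqref{eq:approx} gives $\|\phi_m[T]\|_{(M)}\le|\phi_m(M)|\,\|T\|_{(M)}$. Now let $m\to\infty$.
\end{proof}

The third lemma concerns the tail of the sawtooth series. Put
\begin{equation}\label{eq:sw}
s(\theta) := \sum_{k\ge M}\frac{\sin k\theta}k,\qquad
w(\theta) := M\sum_{k\ge M}\frac{1-\cos k\theta}{k^2} = M\int_0^\theta s(u)\,du.
\end{equation}

\begin{lem}\label{lem:saw}
We have $|s|\le\pi/2$, and any two values of $s+iw$ are at distance at most $\pi$.
\end{lem}

This is proved in Appendix \ref{app:saw}. We turn to Theorem \ref{thm:main}.

\begin{proof}[Proof of part (\ref{p:order}): the order of the error in the density]
By Lemma \ref{lem:coeff}, we may apply Lemma \ref{lem:fejer} to $h=F_B'-P$ with $K=N$. This gives the lower bound, because $\max(1,W/e)\ge(1+W)/(1+e)$.

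For the upper bound, note that $a$ is decreasing, so
\begin{equation}\label{eq:triangle}
\|E_M\|_\infty\ \le\ 2\sum_{k\ge M}a_k\ \le\ 2a_M+2\int_M^\infty a(t)\,dt.
\end{equation}
Put $p_j=\delta_j^2M^2/(1+\delta_j^2M^2)$, so that $N=\gamma M^2+\sum_jp_j$. There are three cases.

\emph{Case 1: $N\ge4/3$.} By \eqref{eq:coeff}, the integral in \eqref{eq:triangle} is at most
\[
\frac{a_MM}{N-1}=\frac{a_MW}{1-N^{-1/2}}\le8a_MW.
\]

\emph{Case 2: $N<4/3$, and $p_j\le p:=3N/4$ for all $j$.} Let $t=M(1+x)$ with $x\geq0$, and put $v=2x+x^2$. Concavity of the logarithm gives $\log(1+p_jv)\ge(p_j/p)\log(1+pv)$ and $v\ge p^{-1}\log(1+pv)$. Hence
\[
\Big(\frac{a_M}{a(t)}\Big)^2=e^{\gamma M^2v}\prod_j(1+p_jv)\ \ge\ (1+pv)^{N/p}=(1+pv)^{4/3}.
\]
With $r=\sqrt p<1$ we have $1+pv=\frac{1+r}2(1+rx)^2+\frac{1-r}2(1-rx)^2$. Dropping the second term gives $a(t)/a_M\le\frac2{1+r}(1+rx)^{-4/3}$. The integral in \eqref{eq:triangle} is therefore at most $6a_MM/(r+r^2)\le8a_MW$.

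\emph{Case 3: $N<4/3$, and $p_j>3N/4$ for some $j$.} Here the sum in \eqref{eq:triangle} can be too large, and we use cancellation. Realize $\log X$ by \eqref{eq:class}, and put $\Theta=\tau\log X$ and $\Theta_*=\Theta-\delta_j\xi_j$. Then $\E[e^{-ik\Theta_*}]=(1+i\delta_jk)\phi(k)$. Comparing Fourier coefficients gives, for almost every $z$,
\[
E_M(z)=\frac2{\delta_j}\,\E\big[s(2\pi z-\Theta_*)-s(2\pi z-\Theta)\big].
\]
Lemma \ref{lem:saw} now yields $\|E_M\|_\infty\le2\pi/|\delta_j|=2\pi M\sqrt{(1-p_j)/p_j}$. Since $N-p_j<1/3$,
\[
a_M^2=e^{-\gamma M^2}\prod_l(1-p_l)\ \ge\ (1-p_j)\big(1-(N-p_j)\big)\ \ge\ \tfrac23(1-p_j).
\]
Combining this with $p_j>3N/4$, we obtain
\[
\|E_M\|_\infty\le\frac{2\sqrt2\,\pi Ma_M}{\sqrt N}=2\sqrt2\,\pi(1+\sqrt N)\,a_MW\le20\,a_MW. \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (\ref{p:asym}): the leading constant]
For $y>0$,
\begin{equation}\label{eq:laz}
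\sum_{n\ge0}n^2e^{-ny}=\frac{\cosh(y/2)}{4\sinh^3(y/2)}\le\frac2{y^3}.
\end{equation}
This is Lazarevi\'c's inequality. It holds because $\sinh u\,(\cosh u)^{-1/3}$ has derivative $\frac23(\cosh u)^{2/3}+\frac13(\cosh u)^{-4/3}\ge1$. By \eqref{eq:laz}, the function $\chi(y)=(1-e^{-y})^{-1}-y^{-1}$ is concave.

Put $q=e^{-N/M}$ and $x_n=n/M$, and note that $M\le N/(1-q)$. Let $G$ be a standard gamma variable of shape $N$, so that $(1+x)^{-N}=\E[e^{-xG}]$. By \eqref{eq:coeff} and Jensen's inequality,
\[
\frac{\|E_M\|_\infty}{2a_M}\le\sum_{n\ge0}(1+x_n)^{-N}=\E\Big[\frac MG+\chi\Big(\frac GM\Big)\Big]\le\frac M{N-1}+\chi\Big(\frac NM\Big)=\frac1{1-q}+\frac M{N(N-1)}.
\]
This gives the upper bound.

For the lower bound we may assume that $N>7$. The Fourier series then converges absolutely, and we take $E_M$ to be continuous. Choose $\theta=-\omega'(M)+\eta$ with $|\eta|\le\pi/(2M)$ such that $\omega(M)+M\theta$ is a multiple of $\pi$. By \eqref{eq:coeff} and Taylor's theorem,
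\[
E_M\Big(\frac\theta{2\pi}\Big)=\pm2\sum_{n\ge0}a_{M+n}\cos(n\eta+\rho_n),\qquad|\rho_n|\le\frac{Nx_n^2}2 .
\]
Here $\cos(n\eta+\rho_n)\ge1-(\pi^2/8+N/2)x_n^2$ and $a_{M+n}/a_M\ge q^n(1-Nx_n^2/2)$. Both $q^n$ and $a_{M+n}/a_M$ are at most $(1+x_n)^{-N}$. Hence
\[
\frac{\|E_M\|_\infty}{2a_M}\ \ge\ \frac1{1-q}-\Big(N+\frac{\pi^2}8\Big)\sum_{n\ge0}x_n^2(1+x_n)^{-N}.
\]
By \eqref{eq:laz}, the last sum is at most $2M\,\E[G^{-3}]=2M/((N-1)(N-2)(N-3))$. Using $M\le N/(1-q)$ again, we find
\[
\frac{(1-q)\|E_M\|_\infty}{2a_M}\ \ge\ 1-\frac1N\cdot\frac{2N^2(N+\pi^2/8)}{(N-1)(N-2)(N-3)}.
\]
The last fraction decreases for $N>3$ and is less than $7$ at $N=7$.
\end{proof}

\begin{proof}[Proof of part (\ref{p:first}): the first omitted coefficient]
Fix $u\in[0,2\pi]$ and put
\[
T(\theta):=\frac{w(\theta)-w(\theta-u)}{\pi M}.
\]
This function is Lipschitz, and its Fourier coefficients vanish for $|k|<M$. By Lemma \ref{lem:saw}, $|T'+iMT|\le1$ almost everywhere. Its Fej\'er means $T_n$ therefore lie in $\mathcal T_M$ and satisfy $\|T_n\|_{(M)}\le1$. Lemma \ref{lem:contract} gives $|\phi[T_n]'|\le a_M$.

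For $|k|\ge M$, the $k$th coefficient of $T'$ is $(1-e^{-iku})/(2\pi ik)$. So the functions $\phi[T_n]'$ are the Fej\'er means of the continuous function
\[
\theta\ \longmapsto\ \int_{(\theta-u)/2\pi}^{\theta/2\pi}E_M(z)\,dz.
\]
Letting $n\to\infty$ proves that $R_M\le a_M$.

Since $E_M$ has mean zero, $R_M$ is also the maximum of $|\int_IE_M|$ over arcs $I$ of $\mathbb R/\mathbb Z$. As $\alpha\to\infty$, $\log(\alpha X_{\alpha,\beta}/\beta)\to0$ in probability. Thus for each $\eta>0$, a suitable arc of length $\eta$ has probability tending to $1$. The truncated series is bounded by $2M-1$, so $\liminf R_M\ge1-(2M-1)\eta$. As $\eta$ is arbitrary and $R_M\le a_M\le1$, we get $R_M/a_M\to1$.
\end{proof}

\begin{proof}[Proof of part (\ref{p:int}): the order of the error for intervals]
The function $H_M(z):=\int_0^zE_M$ has period $1$, and $R_M=\max H_M-\min H_M$. Its Fourier coefficients are $\phi(k)/(2\pi ik)$ for $|k|\ge M$, and zero for $0<|k|<M$. By \eqref{eq:coeff},
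\[
R_M\le\frac2\pi\sum_{k\ge M}\frac{a_k}k\le\frac{2a_M}\pi\Big(\frac1M+\frac1N\Big).
\]
This implies the upper bound when $N\ge1$. When $N<1$, the upper bound follows from part (\ref{p:first}).

For a suitable constant $c$ we have $R_M=2\|H_M-c\|_\infty$. Since $(1+x)^{-1}\ge e^{-x}$, Lemma \ref{lem:fejer} applies to $H_M-c$ with $K=N+1$ and phase $\omega-\pi/2$. Here $W_K\ge M/(2K)$, so
\[
R_M\ge\frac{a_M}\pi\max\Big(\frac1M,\frac1{2e(N+1)}\Big)\ge\frac{a_M}{\pi(1+2e)}\Big(\frac1M+\frac1{N+1}\Big).
\]
Finally, $\pi(1+2e)<21$.
\end{proof}

\section{Consequences and analysis}\label{sec:analysis}

We first determine how many terms are needed for the inverse gamma distribution. Changing $\beta$ only translates $E_M$, so the answer does not depend on $\beta$.

\begin{theorem}\label{thm:IG}
Let $X=X_{\alpha,\beta}$, $B>1$ and $0<\epsilon<1$.
\begin{enumerate}
\item\label{q:asym} For fixed $\alpha$ and $B$, as $M\to\infty$,
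\begin{equation}\label{eq:exact}
\|E_M\|_\infty\ \sim\ \frac{2\sqrt{2\pi}}{\Gamma(\alpha)\,(1-e^{-\pi^2/\log B})}\Big(\frac{2\pi M}{\log B}\Big)^{\alpha-1/2}e^{-\pi^2M/\log B}.
\end{equation}
\item\label{q:cut} Suppose that
\begin{equation}\label{eq:cutoff}
M\ \ge\ \frac{\log B}{\pi^2}\Big(L+\pi\sqrt{\alpha L/2}\Big).
\end{equation}
If $L=\log(1/\epsilon)$, then $R_M\le\epsilon$. If $L=\log\big((20+4(1+\sqrt\alpha)\log B)/\epsilon\big)$, then $\|E_M\|_\infty\le\epsilon$.
\item\label{q:opt} Let $M_\epsilon$ be the least $M$ with $\|E_M\|_\infty\le\epsilon$. For fixed $\alpha$ and $B$, as $\epsilon\to0$,
\[
M_\epsilon=\frac{\log B}{\pi^2}\Big(\log\frac1\epsilon+\Big(\alpha-\frac12\Big)\log\log\frac1\epsilon\Big)+O(1).
\]
For fixed $\epsilon$ and $B$, as $\alpha\to\infty$,
\[
M_\epsilon\sim\frac{\log B}{2\pi}\sqrt{\alpha\log\alpha}.
\]
In both limits, the cutoff \eqref{eq:cutoff} with the second choice of $L$ is asymptotic to $M_\epsilon$.
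\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (\ref{q:asym})]
Comparing the sum \eqref{eq:N} with an integral gives, for all $y>0$,
\begin{equation}\label{eq:Nbounds}
y\arctan\frac y\alpha\ \le\ N(y/\tau)\ \le\ y\arctan\frac y\alpha+\frac{y^2}{\alpha^2+y^2}.
\end{equation}
Hence $N(M)/M\to\pi\tau/2=\pi^2/\log B$. Now apply Theorem \ref{thm:main}(\ref{p:asym}) and Stirling's formula in the form $|\Gamma(\alpha+iy)|\sim\sqrt{2\pi}\,y^{\alpha-1/2}e^{-\pi y/2}$ as $y\to\infty$.
\end{proof}

\begin{proof}[Proof of part (\ref{q:cut})]
Put $J(y)=\int_0^y\arctan(u/\alpha)\,du$, so that $J(y)\le y^2/(2\alpha)$. By \eqref{eq:N} and \eqref{eq:Nbounds}, $a_M\le e^{-J(\tau M)}$. The function $1/u-\cot u$ increases on $(0,\pi/2]$ to the value $2/\pi$, and so
\begin{equation}\label{eq:arctan}
\frac1{\arctan(y/\alpha)}\le\frac\alpha y+\frac2\pi .
\end{equation}
The derivative of $\sqrt{2\alpha J}+2J/\pi$ is therefore at least $J'(y)(\alpha/y+2/\pi)\ge1$. Thus
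\[
y\le\sqrt{2\alpha J(y)}+2J(y)/\pi.
\]
Condition \eqref{eq:cutoff} says that $\tau M\ge\sqrt{2\alpha L}+2L/\pi$. It follows that $J(\tau M)\ge L$ and $a_M\le e^{-L}$. Theorem \ref{thm:main}(\ref{p:first}) gives the first assertion.

With the second choice of $L$ we have $L>1/2$, so $\tau M\ge\sqrt\alpha$. By \eqref{eq:Nbounds} and \eqref{eq:arctan}, $W\le M/N\le(1+\sqrt\alpha)/\tau$. Theorem \ref{thm:main}(\ref{p:order}) then gives $\|E_M\|_\infty\le\epsilon$.
\end{proof}

\begin{proof}[Proof of part (\ref{q:opt})]
Every $\|E_M\|_\infty$ is positive, so $M_\epsilon\to\infty$ as $\epsilon\to0$. Applying \eqref{eq:exact} at $M_\epsilon$ and at $M_\epsilon-1$ gives
\[
\log\frac1\epsilon=\frac{\pi^2M_\epsilon}{\log B}-\Big(\alpha-\frac12\Big)\log M_\epsilon+O(1),
\]
and the first formula follows.

Now let $\alpha\to\infty$. By \eqref{eq:Nbounds}, $N(y/\tau)=(1+o(1))y^2/\alpha$ uniformly for $0<y\le2\sqrt{\alpha\log\alpha}$. For $y=\tau M$ in this range, we obtain $-\log a_M=y^2/(2\alpha)+o(\log\alpha)$ and $W=\alpha^{1/2+o(1)}$, again uniformly. By Theorem \ref{thm:main}(\ref{p:order}),
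\[
\log\|E_M\|_\infty=\frac{\log\alpha}2-\frac{(\tau M)^2}{2\alpha}+o(\log\alpha).
\]
This gives the second formula. The last assertion holds because $L\sim\log(1/\epsilon)$ in the first limit and $L\sim\frac12\log\alpha$ in the second.
\end{proof}

\begin{rem}\label{rem:source}
Theorem 3.1(2) of \cite{D+} asserts that
\[
\|E_M\|_\infty\le\frac{B^\alpha\beta}{\Gamma(\alpha)}\Big(\int_{B^M}^\infty e^{-x}x^{\alpha-1}dx+\frac{B^{-\alpha M}}\alpha\Big).
\]
The right side is asymptotic to a constant times $B^{-\alpha M}$. By \eqref{eq:exact}, it exceeds the true error by an exponentially growing factor if $\alpha(\log B)^2<\pi^2$. If $\alpha(\log B)^2>\pi^2$, the inequality fails for all large $M$. For example, with $B=10$, $\alpha=5$, $\beta=1$ and $M=3$, the right side is below $10^{-12}$, while $\|E_3\|_\infty\ge a_3>0.004$.

The argument in \cite{D+} passes from a tail of the Fourier series to a tail of the dual series, but Poisson summation equates only the complete sums. The series representation in \cite{D+} is not affected.
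\end{rem}

We now turn to the total variation distance from Benford's Law,
\[
\Delta:=\sup_{A}\big|\prob{\log_BX\bmod1\in A}-|A|\big|=\frac12\int_0^1|F_B'(z)-1|\,dz,
\]
where $A$ runs over the Borel subsets of $[0,1]$. The plots in \cite{D+} suggest that $\max_z|F_B(z)-z|$ grows with $\alpha$ and varies little with $\beta$. The next theorem shows that its largest and smallest values over $\beta$ both increase strictly with $\alpha$, and that their ratio is exactly $2$.

\begin{theorem}\label{thm:dist}
Let $X$ be log-P\'olya and let $B>1$.
\begin{enumerate}
\item\label{r:bound} We have $\Delta=R_1$, and
\begin{equation}
\frac{a_1}2\le\Delta\le a_1,\qquad\Big|\Delta-\frac2\pi a_1\Big|\le a_2.
\end{equation}
The constant in $\Delta\le a_1$ is optimal among inverse gamma distributions, in every base.
\item\label{r:scale} If $X$ is replaced by $cX$ and $c$ runs over $(0,\infty)$, the values of $\max_{z\in[0,1]}|F_B(z)-z|$ fill exactly the interval $[\Delta/2,\Delta]$. For $X_{\alpha,\beta}$, this is the range as $\beta$ varies.
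\item\label{r:mono} The distance $\Delta$ is strictly increasing in $B$. For $X_{\alpha,\beta}$ it is also strictly increasing in $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (\ref{r:bound})]
To show that $\Delta=R_1$, we use the zero counting method of \cite{PS,MSW}. Let $Q_n(\theta)=c_n(1+\cos\theta)^n$ be the de la Vall\'ee Poussin kernel, normalized to have mean $1$. Then $Q_n-1$ has exactly two zeros per period. If $U+\delta U'=T$, Rolle's theorem for $e^{\theta/\delta}U$ places a zero of $T$ strictly between any two consecutive zeros of $U$. So an elementary step cannot increase the number of zeros per period.

It follows that $h=\phi_m[Q_n-1]$ has mean zero and at most two zeros per period. The set where $h>0$ is then an arc, and
\[
\frac12\int_0^{2\pi}|h|=\max_{I\text{ an arc}}\Big|\int_Ih\Big|.
\]
Both sides are continuous in $h\in L^1$. As $m\to\infty$ and then $n\to\infty$, $h$ tends in $L^1$ to $F_B'(\theta/2\pi)-1$. Hence $\Delta=R_1$.

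The bound $\Delta\le a_1$ and its optimality now follow from Theorem \ref{thm:main}(\ref{p:first}). Also, $a_1\le\int_0^1|F_B'-1|=2\Delta$. Finally, $H_1-H_2$ is a constant plus a sinusoid of amplitude $a_1/\pi$. Therefore $|R_1-2a_1/\pi|\le R_2\le a_2$.
\end{proof}

\begin{proof}[Proof of part (\ref{r:scale})]
Put $b=-\log_Bc$. For $cX$, the difference $F_B(z)-z$ becomes $H_1(z+b)-H_1(b)$. Its largest absolute value is the distance from $H_1(b)$ to the farther endpoint of $[\min H_1,\max H_1]$. This interval has length $R_1=\Delta$, and $H_1(b)$ takes every value in it.
\end{proof}

\begin{proof}[Proof of part (\ref{r:mono})]
Call a probability measure on $\mathbb R/\mathbb Z$ \emph{spread} if it dominates $\eta$ times the uniform measure for some $\eta>0$. Convolution with such a measure multiplies the total variation distance from the uniform measure by at most $1-\eta$. The convolution of a spread measure with any probability measure is spread. Since $\Delta\ge a_1/2>0$, it suffices to show that lowering $B$ or $\alpha$ convolves $F_B'$ with a spread measure.

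For the base we use the standard self-decomposability of the laws \eqref{eq:class}. Let $\phi$ correspond to the smaller of two bases. The larger base corresponds to $\phi(ct)$ for some $0<c<1$. We have
\[
\frac{1+ic\delta t}{1+i\delta t}=c+\frac{1-c}{1+i\delta t}.
\]
So by \eqref{eq:product}, $\phi(t)/\phi(ct)$ is the Fourier transform of a convergent sum of independent variables. These are a possibly degenerate normal variable and centered mixtures of a point mass with an exponential law. At least one of them is nondegenerate, and that one is spread when wrapped onto the circle. Hence so is the sum.

For the shape, let $\alpha<\alpha'$. By the beta--gamma identity, $X_{\alpha,\beta}$ has the law of $X_{\alpha',\beta}/Y$, where $Y$ is an independent beta variable with parameters $\alpha$ and $\alpha'-\alpha$. The density of $-\log_BY$ is continuous and positive on $[1,2]$, so its law modulo $1$ is spread.
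\end{proof}

For example, when $\alpha=1$ and $B=10$ we have $a_1\approx0.05696$ and $a_2\approx0.00111$. Part (\ref{r:bound}) gives $0.035<\Delta<0.038$ for every $\beta$.

\appendix

\section{Bounding the tail of the sawtooth series}\label{app:saw}

\begin{proof}[Proof of Lemma \ref{lem:saw}]
It is enough to prove that for all $\theta$,
\begin{equation}\label{eq:region}
\Big(|s(\theta)|+\frac\pi2\Big)^2+w(\theta)^2\ \le\ \pi^2.
\end{equation}
Indeed, \eqref{eq:region} gives $|s|\le\pi/2$. Take two values $s_1+iw_1$ and $s_2+iw_2$, labeled so that $w_1\ge w_2\ge0$. Then $|s_1-s_2|\le|s_1|+\pi/2$ and $|w_1-w_2|\le w_1$, so \eqref{eq:region} bounds their distance by $\pi$.

Inequality \eqref{eq:region} is clear at $\theta=0$, so by symmetry we may assume that $0<\theta\le\pi$. There
\[
s(\theta)=\frac{\pi-\theta}2-\sum_{k=1}^{M-1}\frac{\sin k\theta}k .
\]
We first observe that \eqref{eq:region} follows from
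\begin{equation}\label{eq:parabola}
s^2+w\le\pi^2/4.
\end{equation}
Assuming \eqref{eq:parabola}, write $|s|=\pi(1/2-\ell)$ with $0\le\ell\le1/2$. Then $w\le\pi^2\ell(1-\ell)$, and the left side of \eqref{eq:region} is at most
\[
\pi^2(1-\ell)^2(1+\pi^2\ell^2)=\pi^2-\pi^2\ell\big(2-\ell-\pi^2\ell(1-\ell)^2\big).
\]
This is at most $\pi^2$, because $\pi^2\ell(1-\ell)^2\le4\pi^2/27<3/2\le2-\ell$.

For $M=1$ we have $s=(\pi-\theta)/2$ and $w=\pi\theta/2-\theta^2/4$, so \eqref{eq:parabola} holds with equality. Now let $M\ge2$, and put $n=2M-1\ge3$.

\emph{Case 1: $n\sin(\theta/2)\le3/2$.} These $\theta$ form an interval with left endpoint $0$. With $D(\theta)=\sum_{|k|<M}\cos k\theta$, we have
\[
s'=-D/2,\qquad(s^2+w)'=s\,(M-D).
\]
Since $\sin(\theta/2)\le1/2$, concavity of the sine gives $\theta/2\le\frac\pi3\sin(\theta/2)$. Hence $s\ge\pi/2-n\theta/2\ge0$. From $|\sin(k\theta/2)|\le|k|\sin(\theta/2)$ we also get
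\[
D\ \ge\ n-\frac{n(n^2-1)}6\sin^2\frac\theta2\ \ge\ n-\frac{3(n^2-1)}{8n}=M+\frac{(n-1)(n-3)}{8n}\ \ge\ M.
\]
So $s^2+w$ is nonincreasing on this interval. It tends to $\pi^2/4$ as $\theta\to0^+$, which proves \eqref{eq:parabola}.

\emph{Case 2: $n\sin(\theta/2)>3/2$.} For $y\geq 0$ we have $|1-e^{i\theta-y}|\ge2e^{-y/2}\sin(\theta/2)$. Thus for $m\in\{1,2\}$,
\[
\Big|\sum_{k\ge M}\frac{e^{ik\theta}}{k^m}\Big|=\Big|\int_0^\infty\frac{y^{m-1}e^{M(i\theta-y)}}{1-e^{i\theta-y}}\,dy\Big|\le\frac{(2/n)^m}{2\sin(\theta/2)}\le\frac23\Big(\frac2n\Big)^{m-1}.
\]
In particular $|s|\le2/3$. Since $\sum_{k\ge M}k^{-2}\le M^{-2}+(M+1/2)^{-1}$, we also have
\[
w\ \le\ 1+\frac{M+1}{M(2M+1)}+\frac23\cdot\frac{2M}{2M-1}\ \le\ \frac{13}{10}+\frac89\ <\ 2.19.
\]
The left side of \eqref{eq:region} is therefore less than $2.24^2+2.19^2<9.82<\pi^2$.
\end{proof}

\end{document}
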